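\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\der}{\mathrm{D}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dexp}{dexp}
\DeclareMathOperator{\tr}{tr}

\title[Robust Extremals without a Saddle Point]{Robust Discrete-Time Pontryagin
Extremals on Matrix Lie Groups without a Saddle Point}
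\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies finite-horizon min-max control of discrete-time systems on
matrix Lie groups, with locally Lipschitz data and compact convex sets of
controls and disturbances. For smooth data, Joshi, Chatterjee and Banavar showed
that a saddle point, if there is one, solves a Pontryagin system with a single
Hamiltonian and a single covector sequence. We prove that, with or without a
saddle point, this system has a solution whose cost lies between the max-min and
the min-max values. No continuous feedback law can guarantee a smaller cost. The
solution can be placed at any saddle point in open-loop or continuous feedback
strategies, which recovers the earlier theorem. Its cost is the first term of a
nondecreasing sequence of costs of extremals with $r$ disturbance scenarios.
This sequence reaches the min-max value once $r$ exceeds the number of scalar
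control variables, and whenever it does so, every min-max optimal control
satisfies the $r$-scenario conditions. We also give a Fritz John version for
robustly feasible state constraints, and illustrate the results on single axis
rotation.
\end{abstract}

\maketitle

\section{Introduction}

The Pontryagin maximum principle (PMP) \cite{pontryagin,bolt} turns an optimal
control problem into a boundary value problem for a state and a covector. The
solutions of this boundary value problem are called extremals. They are worth
computing because, whenever an optimal control exists, one of them has the
optimal cost. Discrete-time versions of the PMP are available on matrix Lie
groups \cite{phogat} and on manifolds \cite{kipka}, which are the natural state
spaces of attitude dynamics and of many other mechanical systems.

When a bounded disturbance acts on the system, one minimises the worst-case
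cost. The necessary conditions for this problem involve, in general, a
probability measure on the worst-case disturbances and a separate covector for
each of them. Conditions of this kind appear in discrete time in
\cite{dolezal,he} and in continuous time in
\cite{vinter,bolt-robust,aquino,ganguly}. For smooth problems with $M$ scalar
control variables, classical minimax theory \cite{demyanov} reduces the measure
to $M+1$ points. The size of the boundary value problem then grows with the
horizon through the number of scenarios as well as the number of steps.

A much smaller system arises at a saddle point of the cost, as is familiar from
dynamic games \cite{basar,bernhard}. On matrix Lie groups it was derived by
Joshi, Chatterjee and Banavar \cite{jcb}. They apply the PMP of \cite{phogat} to
each player and merge the two sets of conditions into one, with a single
Hamiltonian and a single covector sequence. The saddle point is a hypothesis,
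and it fails even for simple attitude problems (Section~\ref{sec:example}).
Without it, a min-max optimal control and its worst-case disturbance need not
satisfy the merged conditions; see \cite{jin,jiang} for the static case. For
smooth data a fixed point argument still produces a solution of these conditions
\cite{jiang}, but it gives no information on the cost of that solution.

We show that the system of \cite{jcb} remains tied to the min-max problem when no
saddle point exists. We assume only that the data are locally Lipschitz and that
the control and disturbance sets are compact and convex. Our results go beyond
\cite{jcb} in the following ways.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item There is always an extremal, with a single covector sequence, whose cost
$V_1$ lies between the max-min value $\Vl$ and the min-max value $\Vu$. No
continuous feedback law guarantees a cost below $V_1$. It follows that an
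extremal of least cost is globally min-max optimal as soon as its disturbance is
a worst case for its control.
\item Saddle points are extremals also when the data are nonsmooth, and also
when the strategies are feedback laws that are merely continuous. The argument of
\cite{jcb} relies on uniqueness for the adjoint equation, which is lost for
nonsmooth data. The usual conditions along feedback laws involve derivatives of
those laws \cite{basar,corella}.
\item There are extremals with $r$ scenarios and cost $V_r$, where
\[
\Vl\le V_1\le V_2\le\dots\le V_{M+1}=\Vu .
\]
If $V_r=\Vu$, then every min-max optimal control satisfies the $r$-scenario
conditions. The theorem of \cite{jcb} and the classical $(M+1)$-scenario
conditions are the two ends of this one statement.
\item The existence result extends, in Fritz John form, to state constraints that
some control satisfies for all disturbances.
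\end{itemize}
To our knowledge, the existence of single-covector extremals with these cost
bounds, and the intermediate values $V_r$, have not appeared before.

The method comes from critical point theory. The values $V_r$ are linking values
as in Rabinowitz's saddle point theorem \cite{rabinowitz}, and we locate the
critical points as Ghoussoub and Preiss do \cite{gp}. Lipschitz functionals and
convex constraints are treated in that theory in \cite{chang,szulkin}. Here we
need a deformation that treats the constraints of the two players with opposite
signs, and we construct it directly. Linking values of generating functions have
been used to select characteristics of Hamilton--Jacobi equations
\cite{chaperon,viterbo}. Smoothing the data of a control problem is an idea of
Warga \cite{warga}. The equality $V_{M+1}=\Vu$ uses the coloured covers of
dimension theory \cite{ostrand}; a related use of $M+1$ points in fixed point
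theory is in \cite{barany}.

Section~\ref{sec:prelim} sets up the problem and states the results. The main
theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:example} treats
single axis rotation and two examples that mark the limits of the theorem. The
remaining proofs are in the appendices.

\section{Preliminaries and Statement of Main Result}\label{sec:prelim}

\subsection{Mathematical Preliminaries}

We write $[N]=\{0,\dots,N\}$, and $\Delta_r$ for the set of probability vectors
in $\R^r$. A star denotes a dual space or a dual map. Let $G$ be a matrix Lie
group with Lie algebra $\g$. For $X,Y\in\g$ we have
\[
\exp(-X)\,\frac{d}{ds}\Big|_{s=0}\exp(X+sY)=\dexp_X Y,\qquad
\dexp_X:=\int_0^1\Ad_{\exp(-sX)}\,ds .
\]

Let $\psi$ be a locally Lipschitz real function on a Lie group of the form
$G\times\R^a$. It is differentiable almost everywhere. We use the
left-trivialised derivative, defined by
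$\ip{\der\psi(x)}{X}=\frac{d}{ds}\big|_{s=0}\psi(x\exp(sX))$, which lies in
$\g^*\times\R^a$. Clarke's generalised gradient $\partial\psi(x)$ \cite{clarke}
is the convex hull of all limits of $\der\psi(x_j)$, where $x_j\to x$ through
points of differentiability. It is compact, and it equals $\{\der\psi(x)\}$ if
$\psi$ is $C^1$.

\begin{lemma}\label{lem:smooth}
There are linear operations $\psi\mapsto\psi^{(j)}$, $j=1,2,\dots$, from locally
Lipschitz functions to smooth functions, such that $\psi^{(j)}\to\psi$ uniformly
on compact sets and the $\der\psi^{(j)}$ are uniformly bounded on compact sets.
If $x_j\to x$, then every cluster point of $\der\psi^{(j)}(x_j)$ lies in
$\partial\psi(x)$.
\end{lemma}

Next let $\U\subset\R^M$ and $\E\subset\R^L$ be nonempty compact convex sets, and
put $Z=\U\times\E$.

\begin{definition}\label{def:link}
A \emph{sweep} is a continuous map
$\sigma=(\sigma_1,\sigma_2):\R^M\to\R^M\times\E$ such that $\sigma_1(y)-y$ is
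bounded. Its \emph{trace} is the compact set $|\sigma|=\sigma(\R^M)\cap Z$. The
\emph{linking value} of a continuous function $F:Z\to\R$ is
\[
V(F)=\sup_{\sigma}\ \min_{|\sigma|}F,
\]
where the supremum is over all sweeps.
\end{definition}

\begin{proposition}\label{prop:link}
Let $\alpha:\E\to\U$ and $\beta:\U\to\E$ be continuous, and regard their graphs
as subsets of $Z$. The graph of $\alpha$ meets every trace, so traces are
nonempty. The graph of $\beta$ is a trace. For continuous $F,F':Z\to\R$,
\begin{gather}
\min_{u\in\U}F(u,\beta(u))\le V(F)\le\max_{e\in\E}F(\alpha(e),e),
\label{eq:bracket}\\
|V(F)-V(F')|\le\max_Z|F-F'|.\label{eq:lip}
\end{gather}
\end{proposition}

Lemma~\ref{lem:smooth} and Proposition~\ref{prop:link} are proved in
Appendix~\ref{app:prelim}.

\subsection{Problem Definition}

Fix a horizon $N\ge1$ and an initial state $(q_0,v_0)\in G\times\R^n$. The system
is
\begin{equation}\label{eq:system}
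q_{k+1}=q_k\exp\varphi_k(x_k),\qquad v_{k+1}=f_k(x_k),\qquad k\in[N-1],
\end{equation}
where $x_k=(q_k,v_k,u_k,d_k)$. The control $u_k$ lies in $\U_k\subset\R^m$ and
the disturbance $d_k$ lies in $\D_k\subset\R^p$. Either factor of the state space
may be trivial. Put $M=Nm$, $\U=\prod_k\U_k\subset\R^M$ and $\D=\prod_k\D_k$. The
cost of a pair $(u,d)\in\U\times\D$ is
\[
J(u,d)=\sum_{k=0}^{N-1}c_k(x_k)+c_N(q_N,v_N).
\]

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $k\in[N-1]$, the maps $\varphi_k$, $f_k$, $c_k$ from
$G\times\R^n\times\R^m\times\R^p$ to $\g$, $\R^n$, $\R$ are locally Lipschitz, and
so is $c_N:G\times\R^n\to\R$.
\item The sets $\U_k$ and $\D_k$ are nonempty, compact and convex.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The worst-case cost and the two values of
the problem are
\[
W(u)=\max_{d\in\D}J(u,d),\qquad \Vu=\min_{u\in\U}W(u),\qquad
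\Vl=\max_{d\in\D}\min_{u\in\U}J(u,d).
\]
A minimiser of $W$ is a \emph{min-max optimal control}, and a maximiser of
$J(u,\cdot)$ is a \emph{worst case} for $u$. A pair $(u^*,d^*)$ is a \emph{saddle
point} if $J(u^*,d)\le J(u^*,d^*)\le J(u,d^*)$ for all $u$ and $d$. One exists if
and only if $\Vl=\Vu$. We do not assume this.

For $\zeta\in\g^*$ and $\xi\in\R^n$, the Hamiltonian is
\[
H_k(\zeta,\xi;x)=-c_k(x)+\ip{\zeta}{\varphi_k(x)}+\ip{\xi}{f_k(x)} .
\]

\begin{definition}\label{def:ext}
An \emph{adjoint sequence} along $(u,d)\in\U\times\D$ consists of covectors
$\rho^k,\zeta^k\in\g^*$, $\xi^k\in\R^n$ and elements
\[
\pi^k=(\pi^k_q,\pi^k_v,\pi^k_u,\pi^k_d)\in\partial H_k(\zeta^k,\xi^k;\cdot)(x_k),
\qquad k\in[N-1],
\]
that satisfy (H-i)--(H-iii) below. The pair $(u,d)$ is an \emph{extremal} if some
adjoint sequence along it also satisfies (H-iv).
\begin{enumerate}[label=(H-\roman*),leftmargin=*]
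\item State dynamics: for $k\in[N-1]$, with
$X_k=\der_\zeta H_k(\zeta^k,\xi^k;x_k)=\varphi_k(x_k)$,
\[
q_{k+1}=q_k\exp X_k,\qquad v_{k+1}=\der_\xi H_k(\zeta^k,\xi^k;x_k).
\]
\item Adjoint equations: $\zeta^k=\dexp_{X_k}^*\rho^k$ for $k\in[N-1]$, and for
$1\le k\le N-1$,
\[
\rho^{k-1}=\Ad^*_{\exp(-X_k)}\rho^k+\pi^k_q,\qquad \xi^{k-1}=\pi^k_v .
\]
\item Transversality: $-(\rho^{N-1},\xi^{N-1})\in\partial c_N(q_N,v_N)$.
\item Hamiltonian inequalities: for $k\in[N-1]$, $u'\in\U_k$ and $d'\in\D_k$,
\[
\ip{\pi^k_u}{u'-u_k}\le0,\qquad \ip{\pi^k_d}{d'-d_k}\ge0 .
\]
\end{enumerate}
\end{definition}

In \cite{jcb} the data are smooth and the kinematics are
$q_{k+1}=q_k\,\mathsf f(q_k,v_k)$, where $\mathsf f$ takes values in an open set
on which $\exp$ has a smooth inverse. This is \eqref{eq:system} with
$\varphi_k=\exp^{-1}\circ\,\mathsf f$. In that case $\pi^k$ is the derivative of
$H_k$, the map $\dexp_{X_k}$ is invertible, and (H-i)--(H-iv) are the conditions
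of \cite{jcb}, with $\rho^k$ and $\zeta^k$ related through the increment
$q_k^{-1}q_{k+1}$. The main theorem of \cite{jcb} says that, in this setting,
every saddle point is an extremal.

\begin{definition}\label{def:rext}
An \emph{$r$-extremal} consists of $u\in\U$, scenarios $d^1,\dots,d^r\in\D$,
weights $\lambda\in\Delta_r$, and an adjoint sequence along each $(u,d^i)$, whose
elements $\pi^k$ we denote by $\pi^{k,i}$, such that for all $k\in[N-1]$,
$u'\in\U_k$, $d'\in\D_k$ and all $i$,
\begin{equation}\label{eq:rext}
\sum_{l=1}^r\lambda_l\ip{\pi^{k,l}_u}{u'-u_k}\le0,\qquad
\lambda_i\ip{\pi^{k,i}_d}{d'-d^i_k}\ge0,
\end{equation}
and such that $J(u,d^i)$ has the same value for all $i$ with $\lambda_i>0$. This
value is the \emph{cost} of the $r$-extremal.
\end{definition}

A $1$-extremal is an extremal. Finally, on $\U\times\E_r$, where
$\E_r=\D^r\times\Delta_r$, define
\[
J_r(u,d^1,\dots,d^r,\lambda)=\sum_{i=1}^r\lambda_iJ(u,d^i),\qquad V_r=V(J_r).
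\]
We identify $\E_1$ with $\D$ and $J_1$ with $J$.

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $r\ge1$ there is an $r$-extremal of cost $V_r$, and
\[
\Vl\le V_1\le V_2\le\dots\le V_{M+1}=V_{M+2}=\dots=\Vu .
\]
In particular, \textup{(H-i)--(H-iv)} have a solution with cost
$V_1\in[\Vl,\Vu]$.
\item For all continuous maps $\alpha:\D\to\U$ and $\beta:\U\to\D$,
\[
\min_{u\in\U}J(u,\beta(u))\le V_1\le\max_{d\in\D}J(\alpha(d),d).
\]
If equality holds on the right, the extremal of cost $V_1$ can be chosen with
$u=\alpha(d)$. If it holds on the left, the extremal can be chosen with
$d=\beta(u)$. If it holds on both sides, both relations can be imposed at once.
\item If $V_r=\Vu$, then every min-max optimal control is the control of an
$r$-extremal whose scenarios of positive weight are worst cases for it. The
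equality $V_1=\Vu$ holds if there is a saddle point, and also if $J(u,\cdot)$ is
quasi-concave for every $u\in\U$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first draw two consequences.

Continuous feedback laws $u_k=a_k(q_k,v_k)\in\U_k$ define a continuous map
$\alpha:\D\to\U$, which sends $d$ to the control sequence produced against it.
Similarly, continuous laws $d_k=b_k(q_k,v_k,u_k)\in\D_k$ define a continuous map
$\beta:\U\to\D$. By induction on $k$, exactly one pair $(u^*,d^*)$ satisfies
$u^*=\alpha(d^*)$ and $d^*=\beta(u^*)$. We call it the closed-loop pair.

\begin{corollary}\label{cor:saddle}
Suppose that continuous feedback laws form a saddle point, in the sense that
\[
J(\alpha(d),d)\le J(u^*,d^*)\le J(u,\beta(u))\qquad\text{for all }u\in\U,\ d\in\D .
\]
Then the closed-loop pair $(u^*,d^*)$ is an extremal. In particular, every
open-loop saddle point, global or local, is an extremal.
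\end{corollary}

\begin{proof}
Both inequalities in Theorem~\ref{th:main}(b) are equalities, so some extremal
lies on both graphs. It must be $(u^*,d^*)$. Constant laws give the open-loop
case. For a local saddle point, intersect $\U_k$ and $\D_k$ with small closed
balls centred at $u^*_k$ and $d^*_k$. By convexity, (H-iv) for the smaller sets
implies (H-iv) for the original ones.
\end{proof}

Corollary~\ref{cor:saddle} contains the main theorem of \cite{jcb}.

\begin{corollary}\label{cor:cert}
Let $(u^\circ,d^\circ)$ have the least cost among all extremals; for instance, let
it be the only extremal. Then
\[
J(u^\circ,d^\circ)\le\Vu\le W(u^\circ),
\]
and every continuous feedback law has worst-case cost at least
$J(u^\circ,d^\circ)$. If $d^\circ$ is a worst case for $u^\circ$, then $u^\circ$
is min-max optimal, and no continuous feedback law has a smaller worst-case cost.
\end{corollary}

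\begin{proof}
Theorem~\ref{th:main}(a) gives $J(u^\circ,d^\circ)\le V_1\le\Vu$, and part (b)
gives the bound for feedback laws. In the last case
$W(u^\circ)=J(u^\circ,d^\circ)$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $V_1<\Vu$, the extremal of cost $V_1$ is not a solution of the min-max
problem. This cannot be avoided: in Section~\ref{sec:rot} there is a problem with
no extremal of cost $\Vu$.
\item Parts (a) and (c) give an alternative that does not mention $V_r$. For each
$r$, either some $r$-extremal has cost in $[\Vl,\Vu)$, or every min-max optimal
control is the control of an $r$-extremal of cost $\Vu$.
\item For smooth data, the conclusion of (c) with $r=M+1$ is classical
\cite{demyanov}; see also \cite{dolezal}.
\end{enumerate}
\end{remark}

We now add state constraints. Let $h_1,\dots,h_N:G\times\R^n\to\R$ be locally
Lipschitz; several constraints at one time can be replaced by their maximum. Call
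a pair $(u,d)$ \emph{feasible} if $h_k(q_k,v_k)\le0$ for $1\le k\le N$. Call $u$
\emph{robustly feasible} if $(u,d)$ is feasible for every $d\in\D$. Put
\[
\Vu_h=\min\{W(u):u\text{ robustly feasible}\},\qquad
\Vl_h=\sup_{d\in\D}\,\min\{J(u,d):(u,d)\text{ feasible}\}.
\]

\begin{theorem}\label{th:state}
Let Assumption~\ref{ass} hold, and suppose that a robustly feasible control
exists. Then there are $\gamma\in[\Vl_h,\Vu_h]$, multipliers
$(\nu,\theta_1,\dots,\theta_N)\in\Delta_{N+1}$ and a feasible pair $(u,d)$ such
that
\[
J(u,d)\le\gamma,\qquad \nu\,(J(u,d)-\gamma)=0,\qquad
\theta_kh_k(q_k,v_k)=0\quad(1\le k\le N),
\]
and $(u,d)$ is an extremal for the costs $\nu c_0$ and $\nu c_k+\theta_kh_k$,
$1\le k\le N$. In particular $J(u,d)\le\Vu_h$, and $J(u,d)\ge\Vl_h$ if $\nu>0$.
\end{theorem}

The two players share the multipliers as well as the covectors. The theorem
asserts that the pair is feasible, not that its control is robustly feasible. It
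is proved in Appendix~\ref{app:state}.

\subsection{Specialisation to Euclidean Spaces}

Let $G$ be trivial, so that the system is $v_{k+1}=f_k(v_k,u_k,d_k)$ and
$H_k=-c_k+\ip{\xi}{f_k}$. Theorem~\ref{th:main}(a) with $r=1$ then reads as
follows.

\begin{corollary}
Let $f_k$ and $c_k$ be $C^1$, and let $\U_k$ and $\D_k$ be nonempty, compact and
convex. Then the boundary value problem
\begin{gather*}
v_{k+1}=\der_\xi H_k,\qquad \xi^{k-1}=\der_vH_k\ \ (k\ge1),\qquad
\xi^{N-1}=-\der c_N(v_N),\\
\ip{\der_uH_k}{u'-u_k}\le0\le\ip{\der_dH_k}{d'-d_k}\qquad(u'\in\U_k,\ d'\in\D_k),
\end{gather*}
with $v_0$ given and derivatives evaluated at $(\xi^k;v_k,u_k,d_k)$, has a
solution $(u,d)\in\U\times\D$ with $\Vl\le J(u,d)\le\Vu$.
\end{corollary}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Without a saddle point, the problem does not split into one optimisation problem
for each player. We vary the inputs of both players together, in four steps.
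\begin{enumerate}[label=\textit{Step} (\roman*),leftmargin=*]
\item \textbf{Deformation:} find almost stationary points near the linking value.
\item \textbf{Smoothing:} show that limits of gradients of smoothed costs come
from adjoint sequences.
\item \textbf{Passage to the limit:} combine the first two steps to obtain
$r$-extremals.
\item \textbf{Comparison of values:} relate $V_r$ to $\Vl$ and $\Vu$.
\end{enumerate}

\subsection{\textit{Step} (i) Deformation}

Let $Z=\U\times\E$ be as in Definition~\ref{def:link}, and let $R$ be its
diameter. For $F\in C^1(\R^M\times\R^L)$ and $z=(u,e)\in Z$, define
\[
\Gamma_F(z)=\max_{(u',e')\in Z}
\bigl(\ip{\der_uF(z)}{u-u'}+\ip{\der_eF(z)}{e'-e}\bigr)\ge0 .
\]
This vanishes exactly when $z$ satisfies the first-order conditions for a minimum
in $u$ and for a maximum in $e$.

\begin{lemma}\label{lem:deform}
Let $A\subset Z$ be a compact set that meets every trace, let $\sigma$ be a sweep,
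and put $\varepsilon=\max_AF-\min_{|\sigma|}F\ge0$. For every $t>0$ there is
$z\in Z$, within distance $tR$ of both $A$ and $|\sigma|$, with
$\Gamma_F(z)\le\varepsilon/t$.
\end{lemma}

\begin{proof}
Let $K$ be the compact set of points of $Z$ within distance $tR$ of both $A$ and
$|\sigma|$. Suppose that $\Gamma_F>\varepsilon/t$ on $K$. By continuity and
compactness, $K$ is covered by finitely many open balls $B_l$, each with a point
$(u^l,e^l)\in Z$ such that
\[
\ip{\der F}{Y_l}>\varepsilon/t\ \text{ on }B_l,\qquad\text{where }
Y_l(u,e)=(u-u^l,\ e^l-e).
\]
Choose smooth functions $\chi_l\ge0$ with compact support in $B_l$ and
$\sum_l\chi_l=1$ on $K$, with $\sum_l\chi_l\le1$ everywhere. The vector field
$Y=\sum_l\chi_lY_l$ is smooth and compactly supported, so it has a global flow
$\Phi_s$. Moreover $|Y|\le R$ on $Z$, and $\ip{\der F}{Y}>\varepsilon/t$ on $K$.

Along an integral curve $z(s)=(u(s),e(s))$ we have
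$\dot e=\sum_l\chi_l(z(s))(e^l-e)$. By variation of constants, $e(s)$ is a convex
combination of $e(0)$ and the points $e^l$ when $s\ge0$. The same argument applies
to $u$ with time reversed. Hence
\begin{equation}\label{eq:inv}
\R^M\times\E\text{ is forward invariant, and }\U\times\R^L\text{ is backward
invariant.}
\end{equation}

By \eqref{eq:inv} and the boundedness of $Y$, the map $\Phi_t\circ\sigma$ is a
sweep. Its trace meets $A$. So there is $y\in\R^M$ for which the curve
$z(s)=\Phi_s(\sigma(y))$ satisfies $z(t)\in A$. Since $e(0)\in\E$ and
$u(t)\in\U$, \eqref{eq:inv} shows that $z(s)\in Z$ for all $s\in[0,t]$. In
particular $z(0)\in|\sigma|$. The curve has length at most $tR$ and joins
$|\sigma|$ to $A$, so it lies in $K$. Therefore $F(z(t))-F(z(0))>\varepsilon$,
which contradicts the definition of $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:crit}
Let $F:Z\to\R$ be continuous, and let $F_j\in C^1(\R^M\times\R^L)$ converge to $F$
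uniformly on $Z$. Then, along a subsequence, there are points $z_j\to z$ in $Z$
with
\[
F(z)=V(F),\qquad \Gamma_{F_j}(z_j)\to0 .
\]
If a continuous map $\alpha$ gives equality on the right of \eqref{eq:bracket},
then $z$ can be taken on its graph. The same holds for a continuous map $\beta$
that gives equality on the left, and for both maps at once.
\end{proposition}

\begin{proof}
Let $A$ be the graph of $\alpha$ if such a map is given, and let
$A=\{z\in Z:F(z)\le V(F)\}$ otherwise. In both cases $A$ is compact, $F\le V(F)$
on $A$, and $A$ meets every trace. The last property follows from
Proposition~\ref{prop:link} in the first case and from the definition of $V(F)$ in
the second. Choose sweeps $\sigma^j$ with $\min_{|\sigma^j|}F\to V(F)$. If $\beta$
is given, choose them all with trace equal to its graph.

The numbers $\varepsilon_j=\max_AF_j-\min_{|\sigma^j|}F_j$ are nonnegative and tend
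to zero. Apply Lemma~\ref{lem:deform} to $F_j$ with
$t_j=\sqrt{\varepsilon_j}+1/j$. We obtain points $z_j$, within $t_jR$ of both $A$
and $|\sigma^j|$, with $\Gamma_{F_j}(z_j)\le\sqrt{\varepsilon_j}$. Let $z$ be the
limit of a subsequence. Then $z\in A$, so $F(z)\le V(F)$. Also $z$ is a limit of
points of the traces $|\sigma^j|$. This gives $F(z)\ge V(F)$, and it puts $z$ on
the graph of $\beta$ when $\beta$ is given.
\end{proof}

\subsection{\textit{Step} (ii) Smoothing}

\begin{lemma}\label{lem:grad}
If the data are $C^1$, there is exactly one adjoint sequence along each pair
$(u,d)$, and $\der_{u_k}J=-\pi^k_u$, $\der_{d_k}J=-\pi^k_d$.
\end{lemma}

\begin{proof}
Conditions (H-ii) and (H-iii) determine the sequence by backward recursion.
Consider a variation $(\delta u,\delta d)$, and let $\eta_k=q_k^{-1}\delta q_k\in\g$
and $\delta v_k$ be the resulting variations of the state. Then $\eta_0=0$,
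$\delta v_0=0$, and
\[
\eta_{k+1}=\Ad_{\exp(-X_k)}\eta_k+\dexp_{X_k}\delta\varphi_k,\qquad
\delta v_{k+1}=\delta f_k .
\]
Put $S_0=0$ and $S_{k+1}=\ip{\rho^k}{\eta_{k+1}}+\ip{\xi^k}{\delta v_{k+1}}$. By
(H-ii),
\begin{align*}
S_{k+1}-\delta c_k
&=\ip{\Ad^*_{\exp(-X_k)}\rho^k}{\eta_k}
  +\ip{\zeta^k}{\delta\varphi_k}+\ip{\xi^k}{\delta f_k}-\delta c_k\\
&=S_k+\ip{\pi^k_u}{\delta u_k}+\ip{\pi^k_d}{\delta d_k}.
\end{align*}
By (H-iii), $S_N=-\delta c_N$. Summing over $k$ gives
$-\delta J=\sum_k\bigl(\ip{\pi^k_u}{\delta u_k}+\ip{\pi^k_d}{\delta d_k}\bigr)$.
\end{proof}

Apply Lemma~\ref{lem:smooth} to each component of $\varphi_k$, $f_k$ and $c_k$,
and to $c_N$. Let $J^{(j)}$ and $H^{(j)}_k$ be the cost and the Hamiltonian of the
resulting smooth problem. The function $J^{(j)}$ is smooth on
$\R^M\times\R^{Np}$. By induction on $k$, the smoothed trajectories converge to the
original ones uniformly over $\U\times\D$, and they remain in a fixed compact set.
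Hence $J^{(j)}\to J$ uniformly on $\U\times\D$.

\begin{lemma}\label{lem:limit}
Let $(u^{(j)},d^{(j)})\to(u,d)$ in $\U\times\D$. There is an adjoint sequence along
$(u,d)$ such that, along a subsequence,
\[
\der J^{(j)}(u^{(j)},d^{(j)})\longrightarrow-(\pi^k_u,\pi^k_d)_{k\in[N-1]} .
\]
\end{lemma}

\begin{proof}
Take the adjoint sequence of the $j$th smoothed problem along
$(u^{(j)},d^{(j)})$. The derivatives of the smoothed data are uniformly bounded on
compact sets. By backward induction, these adjoint sequences are bounded uniformly
in $j$. Pass to a subsequence along which they converge to some
$(\rho^k,\zeta^k,\xi^k,\pi^k)$. Since $x^{(j)}_k\to x_k$ and $X^{(j)}_k\to X_k$, the
equations (H-i) and (H-ii) pass to the limit. Lemma~\ref{lem:smooth} gives
(H-iii). The Hamiltonian is affine in $(\zeta,\xi)$, so
\[
\pi^{k,(j)}=\der H^{(j)}_k(\zeta^k,\xi^k;\cdot)(x^{(j)}_k)+o(1).
\]
By linearity of the smoothing, $H^{(j)}_k(\zeta^k,\xi^k;\cdot)$ is the smoothing of
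the fixed function $H_k(\zeta^k,\xi^k;\cdot)$. Lemma~\ref{lem:smooth} therefore
gives $\pi^k\in\partial H_k(\zeta^k,\xi^k;\cdot)(x_k)$. The claim now follows from
Lemma~\ref{lem:grad}.
\end{proof}

\subsection{\textit{Step} (iii) Passage to the Limit}

Apply Proposition~\ref{prop:crit} with $\E=\E_r$, $F=J_r$ and
$F_j=\sum_i\lambda_iJ^{(j)}(u,d^i)$. We obtain points
$z_j\to z=(u,d^1,\dots,d^r,\lambda)$ with $J_r(z)=V_r$ and
$\Gamma_{F_j}(z_j)\to0$. Apply Lemma~\ref{lem:limit} to the $r$ scenarios in turn.
In the limit we get, for all
$(\tilde u,\tilde d^1,\dots,\tilde d^r,\tilde\lambda)\in\U\times\E_r$,
\[
\sum_{i,k}\lambda_i\bigl(\ip{\pi^{k,i}_u}{\tilde u_k-u_k}
-\ip{\pi^{k,i}_d}{\tilde d^i_k-d^i_k}\bigr)
+\sum_i(\tilde\lambda_i-\lambda_i)J(u,d^i)\le0 .
\]
Varying one $\tilde u_k$ or one $\tilde d^i_k$ at a time gives \eqref{eq:rext}.
Varying only $\tilde\lambda$ gives $J(u,d^i)\le J_r(z)=V_r$ for every $i$. Since
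$V_r$ is the $\lambda$-average of these numbers, equality holds whenever
$\lambda_i>0$. Thus $z$ is an $r$-extremal of cost $V_r$.

For $r=1$, \eqref{eq:bracket} and the last part of Proposition~\ref{prop:crit}
prove (b).

Let $u^*$ be min-max optimal. The constant map $\alpha\equiv u^*$ satisfies
$\max_{e\in\E_r}J_r(u^*,e)=W(u^*)=\Vu$. If $V_r=\Vu$,
Proposition~\ref{prop:crit} therefore lets us take $u=u^*$. The scenarios of
positive weight then have cost $W(u^*)$. This proves the first assertion of (c).

\subsection{\textit{Step} (iv) Comparison of Values}

Constant maps in \eqref{eq:bracket} give $\Vl\le V_1$ and $V_r\le\Vu$. Appending a
fixed scenario with weight zero embeds $\E_r$ in $\E_{r+1}$. It carries sweeps to
sweeps and preserves the minimum of the cost on the trace. Hence $V_r\le V_{r+1}$.

To prove $V_{M+1}\ge\Vu$, we construct a continuous, nearly optimal response with
$M+1$ scenarios. Fix $\varepsilon>0$. Choose $\eta>0$ such that
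$|J(u,d)-J(u',d)|\le\varepsilon$ on $\U\times\D$ whenever $|u-u'|\le\eta$.
Triangulate a cube containing $\U$ by simplices of diameter at most $\eta/2$, and
pass to the barycentric subdivision. Give the barycentre of each original simplex
of dimension $i-1$ the colour $i\in\{1,\dots,M+1\}$. The vertices of any simplex of
the subdivision then have distinct colours.

Let $w_i$ be the function that is affine on each simplex of the subdivision, equal
to $1$ at the vertices of colour $i$, and equal to $0$ at the other vertices. Then
$\sum_iw_i=1$. The set $\{w_i>0\}$ is the disjoint union of the open stars of the
vertices of colour $i$, and each star has diameter at most $\eta$. For each star
that meets $\U$, choose a point of the intersection and a worst case for that
point. This defines a locally constant map $\hat d^i:\U\cap\{w_i>0\}\to\D$ with
\[
J(u,\hat d^i(u))\ge\Vu-\varepsilon .
\]
Fix $\bar d\in\D$, put $\tau=1/(2M+2)$, and define
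\[
d^i(u)=\bar d+\min\{1,w_i(u)/\tau\}\,(\hat d^i(u)-\bar d),\qquad
\lambda_i(u)=\frac{(w_i(u)-\tau)_+}{\sum_l(w_l(u)-\tau)_+},
\]
with $d^i(u)=\bar d$ where $w_i(u)=0$. The denominator is positive because
$\max_lw_l\ge2\tau$. Since $\D$ is bounded and convex, these formulas define a
continuous map $\beta:\U\to\E_{M+1}$. If $\lambda_i(u)>0$, then
$d^i(u)=\hat d^i(u)$. Thus $J_{M+1}(u,\beta(u))\ge\Vu-\varepsilon$ on $\U$, and
\eqref{eq:bracket} gives $V_{M+1}\ge\Vu-\varepsilon$. As $\varepsilon$ is
arbitrary, (a) is proved.

It remains to prove the second assertion of (c). If there is a saddle point, then
$\Vl=\Vu$, and so $V_1=\Vu$. Suppose instead that every $J(u,\cdot)$ is
quasi-concave, and fix $\varepsilon>0$. The relatively open sets
$\{u:J(u,d)>\Vu-\varepsilon\}$, $d\in\D$, cover $\U$. Take a finite subcover,
indexed by points $d^l$, and a subordinate partition of unity $\chi_l$. The map
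$\beta(u)=\sum_l\chi_l(u)d^l$ is continuous, and
$J(u,\beta(u))>\Vu-\varepsilon$ by quasi-concavity. Hence
$V_1\ge\Vu-\varepsilon$, and the proof is complete. \qed

\section{Examples}\label{sec:example}

\subsection{Single Axis Rotation}\label{sec:rot}

We consider a one-step kinematic version of the example in \cite{jcb}, which can be
solved by hand. Let $G=\mathrm{SO}(2)$ and
$S=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and identify
$\g=\R S$ with $\R$. Take $N=1$, $\U=\D=[-2,2]$, and
\[
q_0=\exp(\vartheta S),\quad q_1=q_0\exp((u+d)S),\quad
c_0=\tfrac12(u^2-\mu^2d^2),\quad c_1=2-\tr q_1,
\]
where $\mu\ge1$. Then
\[
J(u,d)=\tfrac12(u^2-\mu^2d^2)+2-2\cos(\vartheta+u+d).
\]
The Hamiltonian is $-\frac12(u^2-\mu^2d^2)+\zeta(u+d)$, and (H-iii) forces
$|\zeta|\le2$. The extremals are therefore the solutions of
\[
u=\zeta,\qquad d=-\zeta/\mu^2,\qquad \zeta=-2\sin(\vartheta+u+d).
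\]

\emph{Antipodal initial attitude.} Let $\vartheta=\pi$ and $\mu=2$. With $w=u+d$,
the equations become $w=\frac32\sin w$. The roots are $0$ and $\pm w_*$, where
$w_*\approx1.496$. The root $0$ has cost $4$. The roots $\pm w_*$ both have cost
$\frac32\sin^2w_*+2+2\cos w_*\approx3.64$. The cost is strictly concave in $d$, so
the disturbance of each extremal is the unique worst case for its control. By
Corollary~\ref{cor:cert}, the two controls $\pm2\sin w_*$ are globally min-max
optimal, and no continuous feedback law does better.

There is no saddle point here. The disturbance of a saddle point would be a worst
case for every min-max optimal control, whereas these two controls have the
different worst cases $\mp\frac12\sin w_*$. So the theorem of \cite{jcb} does not
apply, although its boundary value problem gives the optimal controls.

\emph{A quarter turn.} Let $\vartheta=\pi/2$ and $\mu=1$. Now $u+d=0$, so the only
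extremal is $(-2,2)$, and $V_1=J(-2,2)=2$. This pair is not a saddle point, because
\[
J(-2,2-\pi)=2+2\pi-\pi^2/2>2 .
\]
By Corollary~\ref{cor:saddle} there is no saddle point at all, so $\Vl<\Vu$. The
identity $J(-d,-u)=4-J(u,d)$ gives $\Vl+\Vu=4$. Therefore
\[
\Vl<V_1=2<V_2=\Vu .
\]
In particular, no min-max optimal control forms an extremal with one of its worst
cases.

\subsection{The Values $V_r$ Cannot Be Increased}

Let $N=1$, with no state and with $J(u,d)=|u-d|^2$. Let $\U=\D\subset\R^M$ be an
isometric copy of $\Delta_{M+1}$, and compute in the coordinates of
$\Delta_{M+1}$. The first inequality in \eqref{eq:rext} forces
$u=\sum_i\lambda_id^i$. The cost of an $r$-extremal is thus
\[
\sum_i\lambda_i|d^i|^2-\Bigl|\sum_i\lambda_id^i\Bigr|^2 .
\]
This expression is convex in each $d^i$, so it is largest when all the $d^i$ are
vertices. It is then at most $1-1/r$, because $\sum_i\lambda_id^i$ is a probability
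vector with at most $r$ nonzero entries. For $r\le M+1$, the constant map $\beta$
given by $r$ distinct vertices with equal weights shows that $V_r\ge1-1/r$. Hence
\[
V_r=1-1/r\qquad(1\le r\le M+1),
\]
and no $r$-extremal has a larger cost. So the sequence $V_r$ can increase strictly
at every step up to $r=M+1$.

\subsection{Continuity of the Feedback Laws Is Needed}

Let $N=2$, $v_1=d_0$ and $J=-(u_1-v_1)^2$, with $u_1,d_0\in[-1,1]$ and the other
inputs fixed at zero. Every extremal has $d_0=u_1$ and cost $0$. Consider the
discontinuous law that sets $u_1=1$ for $v_1\le0$ and $u_1=-1$ for $v_1>0$. It
guarantees the cost $-1$, and it forms a saddle point with the constant law
$d_0=0$. The closed-loop pair is not an extremal, and its cost is below that of
every extremal. Thus the statements about feedback in
Corollaries~\ref{cor:saddle} and~\ref{cor:cert} fail without continuity.

\appendix

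\section{Proofs of Lemma \ref{lem:smooth} and Proposition \ref{prop:link}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $dw$ be a right Haar measure on $G\times\R^a$. Let $\kappa_j$ be smooth
probability densities whose compact supports shrink to the identity. Put
\[
\psi^{(j)}(x)=\int\psi(wx)\kappa_j(w)\,dw=\int\psi(w)\kappa_j(wx^{-1})\,dw .
\]
The second expression shows that $\psi^{(j)}$ is smooth. The first shows that
$\psi^{(j)}\to\psi$ uniformly on compact sets. The left-trivialised derivative
commutes with left translations, so Rademacher's theorem and dominated convergence
give
\[
\der\psi^{(j)}(x)=\int\der\psi(wx)\,\kappa_j(w)\,dw .
\]
This proves the uniform bound. For $\varepsilon>0$, let $C_\varepsilon$ be the closed
$\varepsilon$-neighbourhood of $\partial\psi(x)$, which is convex. Since $\der\psi$
is locally bounded, the definition of $\partial\psi(x)$ shows that
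$\der\psi\in C_\varepsilon$ at all points of differentiability near $x$. Hence
$\der\psi^{(j)}(x_j)\in C_\varepsilon$ for all large $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
For a sweep $\sigma$, the map
\[
y\longmapsto y-\sigma_1(y)+\alpha(\sigma_2(y))
\]
is continuous on $\R^M$ and has bounded range. By Brouwer's theorem it has a fixed
point $y$. There $\sigma_1(y)=\alpha(\sigma_2(y))\in\U$, so $\sigma(y)$ lies both in
$|\sigma|$ and on the graph of $\alpha$. Next, let $P$ be the nearest-point
projection onto $\U$. The map $y\mapsto(y,\beta(Py))$ is a sweep whose trace is the
graph of $\beta$. These two facts give \eqref{eq:bracket}. Inequality
\eqref{eq:lip} is immediate from the definition of $V$.
\end{proof}

\section{Proof of Theorem \ref{th:state}}\label{app:state}

Write $h_k(u,d)$ for the value of $h_k(q_k,v_k)$ along $(u,d)$. Take
$\E=\D\times\Delta_{N+1}$ and, for $\gamma\in\R$,
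\[
F^\gamma(u,d,\nu,\theta)=\nu\,(J(u,d)-\gamma)+\sum_{k=1}^N\theta_kh_k(u,d).
\]
By \eqref{eq:lip}, the function $\gamma\mapsto V(F^\gamma)$ is continuous.

Let $\gamma=\Vu_h$, and let $u^*$ be a robustly feasible control with
$W(u^*)=\Vu_h$. Then $F^\gamma(u^*,\cdot)\le0$, so $V(F^\gamma)\le0$ by
\eqref{eq:bracket}.

Now let $\gamma<\Vl_h$. There is $d\in\D$ such that, for every $u\in\U$, at least one
of the numbers $J(u,d)-\gamma,\,h_1(u,d),\dots,h_N(u,d)$ is positive. Let
$(\nu,\theta)(u)\in\Delta_{N+1}$ be proportional to their positive parts. Together
with the constant $d$, this defines a continuous map $\beta:\U\to\E$ on whose graph
$F^\gamma>0$. So $V(F^\gamma)>0$ by \eqref{eq:bracket}.

These two facts and continuity give $\gamma\in[\Vl_h,\Vu_h]$ with $V(F^\gamma)=0$.
Smooth the $h_k$ along with the other data, and apply
Proposition~\ref{prop:crit} to $F^\gamma$ and its smoothed versions $F_j$. We obtain
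$z_j\to z=(u,d,\nu,\theta)$ with $F^\gamma(z)=0$ and $\Gamma_{F_j}(z_j)\to0$. Varying
only the multipliers and passing to the limit, we find
\[
\max\{J(u,d)-\gamma,\ h_1(u,d),\dots,h_N(u,d)\}=F^\gamma(z)=0 .
\]
Thus $(u,d)$ is feasible and $J(u,d)\le\gamma$. The terms of $F^\gamma(z)$ are
nonpositive and sum to zero, so each of them vanishes.

For fixed multipliers $(\nu^{(j)},\theta^{(j)})$, the function $F_j$ is, up to a
constant, the total cost of the smoothed problem with costs $\nu^{(j)}c^{(j)}_0$ and
$\nu^{(j)}c^{(j)}_k+\theta^{(j)}_kh^{(j)}_k$. Its Hamiltonian is linear in
$(\nu,\theta,\zeta,\xi)$, and its terminal cost is linear in $(\nu,\theta)$.
Replacing $(\nu^{(j)},\theta^{(j)})$ by their limits therefore changes the
derivatives of these functions by $o(1)$, and the proof of Lemma~\ref{lem:limit}
applies. It gives an adjoint sequence along $(u,d)$ for the costs $\nu c_0$ and
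$\nu c_k+\theta_kh_k$. Varying one $u_k$ or one $d_k$ at a time in
$\Gamma_{F_j}(z_j)\to0$ gives (H-iv), as in \textit{Step} (iii). \qed

\end{document}
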